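# A sharp momentum threshold for the global convergence of Nesterov accelerated BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much Nesterov momentum the BFGS method tolerates. Let the objective be smooth and strongly convex with condition number $\kappa$. With exact line search, Nesterov accelerated BFGS (NA-BFGS) converges from every initial point and matrix if the momentum is at most $1/(8\sqrt\kappa)$, with explicit linear and superlinear rates. For every constant momentum in $(32/\sqrt\kappa,1]$, it can cycle in dimension three with unit steps. The threshold also has order $\kappa^{-1/2}$ for Armijo–Wolfe line searches with the customary parameters. Hence Powell's global convergence theorem fails for every fixed positive momentum. Changing the update formula does not help: in the plane, every positive definite secant method with exact line search can diverge geometrically under every momentum rule with values in $[\underline\mu,1]$, $\underline\mu>0$.

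**Keywords:** Nesterov accelerated BFGS, Global convergence, Momentum threshold, Periodic orbits, Secant methods, Non-asymptotic

## 1 Introduction

This paper concerns the global behaviour of Nesterov accelerated BFGS on the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $\kappa=L/m$.

Both ingredients of the method are reliable on this class. Nesterov's gradient method [1] converges for every constant momentum in $[0,1)$; see [2]. Powell [3] proved that BFGS with an Armijo–Wolfe line search converges from every initial point and matrix. Explicit local superlinear rates for BFGS were found in [4, 5], and explicit global rates in [6, 7, 8].

NA-BFGS takes the BFGS step from an extrapolated point. It was proposed for training neural networks [9, 10], where it is run with Armijo backtracking and momenta such as $0.8$ to $0.95$ [11]. Sahu and Pattanaik [12] proved the rate $(1/k)^{k/4}$ for a geometrically decaying momentum, assuming that the initial point and matrix are close to the minimizer and its Hessian. They left global convergence open. Known global guarantees for accelerated quasi-Newton schemes, such as [13, 14, 15], restrict the matrices or construct them differently, and do not cover this iteration.

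We settle the question as follows.

1. If the momentum is at most $c/\sqrt\kappa$, NA-BFGS converges linearly from every initialization and then attains the superlinear rate of [12] (Theorems 1 and 2).
2. If the momentum is a constant in $(C/\sqrt\kappa,1]$, it can cycle in $\mathbb R^3$. This holds for exact and for strong Wolfe line searches (Theorems 3 and 4).
3. For every momentum in $(0,1]$ there is a cycle on which the unit step is the exact line minimizer and passes the strong Wolfe test for all $c_1<\frac12$ (Theorem 3).
4. If the momentum stays away from zero, even when chosen adaptively, the iterates can tend to infinity. This holds for every positive definite secant update, including BFGS, DFP and L-BFGS (Theorem 5).

Without momentum, counterexamples for BFGS need a nonconvex [16, 17] or nonsmooth [18] objective. The strongly convex example in [19] concerns DFP with inexact line search. Our positive results combine the Byrd–Nocedal potential [20], used as in [6, 7, 8], with a Lyapunov function for the momentum. The idea of realizing symmetric cycles by convex interpolation [21] comes from work on the heavy-ball method [22], which followed the example in [23]. Here the matrices must cycle too, and we arrange this through a polynomial identity of Schur–Cohn type. Theorem 5 uses the classical fact that conjugacy determines the search direction in the plane; see [24, 25].

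Sections 2–4 give the notation, the algorithm and the assumptions. Section 5 contains four lemmas. Sections 6 and 7 prove convergence below the threshold. Section 8 constructs the cycles, and Section 9 proves divergence.

## 2 Notation

Norms are Euclidean or spectral. The minimizer of $f$ is $x_*$, and $f_*=f(x_*)$. For $B\succ0$, put
$$\Psi(B)=\operatorname{tr}B-\log\det B-d\ge0,\qquad \hat B=[\nabla^2f(x_*)]^{-1/2}B[\nabla^2f(x_*)]^{-1/2}.$$
For two points $P,P'$, put
$$D(P,P')=f(P)-f(P')-\nabla f(P')^T(P-P').$$
In the counterexamples, we first prescribe values and gradients at certain points and construct $f$ afterwards. There $D$ is computed from the prescribed data.

## 3 Nesterov accelerated BFGS

**Algorithm 1** NA-BFGS with line search

**Require:** $x_0\in\mathbb R^d$, $B_0\succ0$, $v_0=0$, momenta $\mu_k\in[0,1]$. For $k=0,1,\dots$:

1. Set $z_k=x_k+\mu_kv_k$ and $g_k=\nabla f(z_k)$. If $g_k=0$, stop and return $z_k$.
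2. Choose $\alpha_k>0$. Set $s_k=-\alpha_kB_k^{-1}g_k$, $x_{k+1}=z_k+s_k$ and $v_{k+1}=x_{k+1}-x_k$.
3. Set $h_{k+1}=\nabla f(x_{k+1})$, $y_k=h_{k+1}-g_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1}$$

The choice $\alpha_k=1$ gives the iteration in [12]. We have $v_{k+1}=s_k+\mu_kv_k$. We abbreviate
$$p_k=-g_k^Ts_k,\quad q_k=h_{k+1}^Ts_k,\quad \sigma_k=y_k^Ts_k=p_k+q_k,\quad \delta_k=f(z_k)-f(x_{k+1}),$$
$$\Delta_k=f(x_k)-f_*,\qquad Z_k=f(z_k)-f_*.$$

Two line searches are considered:

- **(E)** exact: $q_k=0$;
- **(W)** Armijo–Wolfe: $\delta_k\ge c_1p_k$ and $q_k\ge-c_2p_k$, where $0<c_1<\frac12$ and $c_1<c_2<1$.

The strong Wolfe conditions add $q_k\le c_2p_k$ to (W). A *cycle* is a periodic sequence $(x_k,B_k)_{k\in\mathbb Z}$, with $x_k$ nonconstant, that obeys steps 1–3.

## 4 Assumptions

1. $f$ is twice continuously differentiable, and $\nabla^2f\succeq mI$ with $m>0$.
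2. $\nabla^2f\preceq LI$.
3. $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le M\|x-x_*\|$ for all $x$.

These are the assumptions on $f$ in [12]. We call $f$ *regular* if it is $C^\infty$, satisfies Assumptions 1–2, and has a globally Lipschitz Hessian. All our counterexamples are regular.

## 5 Important Lemmas

Put $(\nu,\omega)=\big(1,\frac1{2\sqrt\kappa}\big)$ under (E), and $(\nu,\omega)=(c_1,c_1(1-c_2))$ under (W).

**Lemma 1.** *Under Assumptions 1–2,*
$$\max\Big\{\frac m2\|s_k\|^2,\frac1{2L}\|y_k\|^2\Big\}\le\frac{\delta_k}\nu,\qquad \delta_k\ge\omega\frac{p_k^2}{\sigma_k}.$$

*Proof.* By strong convexity and smoothness, both $D(z_k,x_{k+1})=\delta_k+q_k$ and $D(x_{k+1},z_k)=p_k-\delta_k$ are at least the maximum on the left. Under (E), the first equals $\delta_k$, and so $p_k=\sigma_k\le\|y_k\|\|s_k\|\le2\sqrt\kappa\,\delta_k$. Under (W), the second is at most $\delta_k/c_1$, and $\sigma_k\ge(1-c_2)p_k$. □

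**Lemma 2** (Byrd–Nocedal [20]). *Let $\lambda>0$ and $t_k=\|g_k\|^2/(\lambda g_k^TB_k^{-1}g_k)$. Then*
$$\Psi(B_{k+1}/\lambda)-\Psi(B_k/\lambda)=\frac{\|y_k\|^2}{\lambda\sigma_k}-1-(t_k-1-\log t_k)+\log\frac{\lambda p_k^2}{\sigma_k\|g_k\|^2}.$$

*Proof.* The trace of $B_k/\lambda$ changes by $\|y_k\|^2/(\lambda\sigma_k)-t_k$. The determinant is multiplied by $\sigma_k/s_k^TB_ks_k=\sigma_k\,g_k^TB_k^{-1}g_k/p_k^2$. □

**Lemma 3.** *Prescribe values and gradients on a set of at least two points whose mutual distances are bounded away from zero. Suppose that $a,b>0$ and that all pairs satisfy*
$$D(P,P')\ge a\|P-P'\|^2+b\|\nabla f(P)-\nabla f(P')\|^2.\tag{2}$$
*Then, for any $0<m<2a$ and $L>1/(2b)$, a regular function with constants $m,L$ takes the prescribed values and gradients.*

*Proof.* Write $\xi=P-P'$ and $\gamma=\nabla f(P)-\nabla f(P')$, and let $Q$ be the right side of (2). By [21, Theorem 4], finitely many data extend to an $m_0$-strongly convex function with $L_0$-Lipschitz gradient, where $m_0<L_0$, if and only if all pairs satisfy
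$$D(P,P')\ge\frac{m_0\|\xi\|^2+\|\gamma\|^2/L_0-2(m_0/L_0)\gamma^T\xi}{2(1-m_0/L_0)}.\tag{3}$$
Take $m_0=2a$ and $L_0=1/(2b)$. Adding (2) for the two orders of a pair gives $\gamma^T\xi\ge2Q\ge4\sqrt{ab}\,\|\gamma\|\|\xi\|$. Hence $m_0/L_0\le\frac14$, and the right side of (3) is at most $Q$. Thus an extension $f_0$ exists for finite sets. For an infinite set, which is countable, pass to a limit by the Arzelà–Ascoli theorem.

Convolve $f_0$ with an even mollifier of radius $\varepsilon$. The result has the same constants $m_0,L_0$ and bounded third derivatives. Its values and gradients differ from those of $f_0$ by $O(\varepsilon)$, uniformly. Restore the data at each point by adding an affine function multiplied by a translate of a fixed cutoff. The cutoff can be chosen so that the supports are disjoint. These corrections have second and third derivatives of size $O(\varepsilon)$, so a small $\varepsilon$ suffices. □

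The next lemma shows that a cycle can be entered from $v_0=0$.

**Lemma 4.** *Let a regular $f$ on $\mathbb R^d$ have a cycle with constant momentum $\mu\in(0,1]$, with $h_1,h_2$ linearly independent. Let $\kappa'>L/m$. There is a regular function on $\mathbb R^{d+1}$ with condition number at most $\kappa'$ on which Algorithm 1 generates $(x_k,0)$ for all $k\ge1$. The first two steps have $\alpha_k=1$ and satisfy (E) and (W). The later steps are those of the cycle.*

*Proof.* Choose $\xi$ with $h_1^T(v_1-\xi)=0$ and $h_2^T(s_1+\mu\xi)=0$. Let $F(x,t)=f(x)+mt^2/2$. For large $T$, put $\bar x_0=\bar z_0=(x_0+\xi,T)$, and $\bar x_k=(x_k,0)$ for $k\ge1$. Then
$$\bar z_1=(z_1-\mu\xi,-\mu T),\qquad \bar s_0=(v_1-\xi,-T),\qquad \bar s_1=(s_1+\mu\xi,\mu T).$$
Put $\bar B_k=\operatorname{diag}(B_k,m)$ for $k\ge2$. For $k=1$ and then $k=0$, define
$$\bar y_k=\bar B_{k+1}\bar s_k,\qquad \bar g_k=(h_{k+1},0)-\bar y_k,\qquad \bar B_k=\bar B_{k+1}+\frac{\bar g_k\bar g_k^T-\bar y_k\bar y_k^T}{\bar y_k^T\bar s_k}.$$
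The choice of $\xi$ gives $\bar g_k^T\bar s_k=-\bar y_k^T\bar s_k<0$. Therefore $\bar B_k\succ0$, $\bar B_k\bar s_k=-\bar g_k$, and (1) holds.

As $T\to\infty$, we have $\bar B_1=\bar B_2+O(1/T)$. Hence $\bar g_k=\nabla F(\bar z_k)+O(1)$ for $k=0,1$. Correct these two gradients by adding linear functions cut off in the balls of radius $\mu T/2$ about $\bar z_0$ and $\bar z_1$. The balls are disjoint and miss the hyperplane $t=0$, and the Hessian changes by $O(1/T)$. Both steps are exact, and their ratios $\delta_k/p_k$ tend to $\frac12>c_1$. □

## 6 Linear Convergence of Nesterov Accelerated BFGS

**Theorem 1.** *Let Assumptions 1–2 hold, and use (E) or (W). If $0\le\mu_k\le\bar\mu:=\nu/(8\sqrt\kappa)$ for all $k$, then for every $x_0$ and $B_0\succ0$,*
$$\Delta_{k+1}\le Z_k\le\Delta_0\min\Big\{1,\ \exp\Big(-\frac{3\omega}{4\kappa}\big(k-\Psi(B_0/L)\big)\Big)\Big\}.\tag{4}$$
*If $\mu_k\le\bar\mu$ holds only for large $k$, the convergence is still R-linear.*

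*Proof.* Put $A_k=\mu_k\max\{g_k^Tv_k,0\}$ and $V_k=\nu m\|v_k\|^2/8$. Convexity gives $f(z_k)-f(x_k)\le A_k$, so
$$Z_{k+1}\le Z_k-\delta_k+A_{k+1}.\tag{5}$$
Since $\mu_k\le\frac18$, we have $\|v_{k+1}\|^2\le\frac18\|v_k\|^2+\frac87\|s_k\|^2$. Lemma 1 then gives
$$V_{k+1}\le\tfrac18V_k+\tfrac27\delta_k.\tag{6}$$

Write $g_{k+1}=(g_{k+1}-h_{k+1})+y_k+g_k$, and note that $g_k^Tv_{k+1}=-p_k+\mu_kg_k^Tv_k\le A_k$. It follows that
$$A_{k+1}\le L\bar\mu^2\|v_{k+1}\|^2+\bar\mu\|y_k\|\|v_{k+1}\|+\bar\mu A_k.$$
The first term is at most $\frac18V_{k+1}$. The second is at most
$$\frac\nu8\Big(\frac{\|y_k\|^2}{2L}+\frac m2\|v_{k+1}\|^2\Big)\le\frac18\delta_k+\frac12V_{k+1}.$$
Hence
$$A_{k+1}\le\tfrac18A_k+\tfrac18\delta_k+\tfrac58V_{k+1}.\tag{7}$$

Let $E_k=Z_k+\frac12(A_k+V_k)$ and $r_k=\delta_k/Z_k\in(0,1]$. By (5)–(7),
$$E_{k+1}\le Z_k-\tfrac{13}{16}\delta_k+\tfrac3{16}A_k+\tfrac32V_{k+1}\le Z_k-\tfrac38\delta_k+\tfrac3{16}(A_k+V_k)\le\big(1-\tfrac38r_k\big)E_k.$$
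Now use $\|g_k\|^2\ge2mZ_k$, $\|y_k\|^2\le L\sigma_k$ and $t\ge1+\log t$. Lemmas 1 and 2 give
$$r_k\ge\frac{2\omega}\kappa\cdot\frac{Lp_k^2}{\sigma_k\|g_k\|^2}\ge\frac{2\omega}\kappa\big(1+\Psi(B_{k+1}/L)-\Psi(B_k/L)\big).$$
Summing and using $E_0=\Delta_0$ proves (4). For the last assertion, start the sum at an index beyond which $\mu_k\le\bar\mu$. □

## 7 Superlinear Convergence of Nesterov Accelerated BFGS

**Theorem 2.** *Let Assumptions 1–3 hold, and let $0\le\mu_k\le\bar\mu$ for all $k$. Use (E), or use (W) and take $\alpha_k=1$ whenever it is acceptable. Then*
$$\frac{f(x_k)-f_*}{f(x_0)-f_*}\le\Big(\frac Kk\Big)^{k/2}\qquad\text{for }k\ge\max\{K,1\},$$
*where*
$$K=C\Big[\Psi(\hat B_0)+\frac{M\sqrt{\Delta_0}}{m^{3/2}}\Big(\Psi(B_0/L)+\frac\kappa\omega\Big)\Big].$$
*The constant $C$ is absolute under (E), and depends only on $c_1,c_2$ under (W).*

*Proof.* Put $\tau_k=M\sqrt{2Z_k}/m^{3/2}$. By (4),
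$$\sum_k\tau_k\le\tau_0\big(\Psi(B_0/L)+4\kappa/\omega\big).\tag{8}$$
The algorithm is affine invariant, so we may work in the variable $[\nabla^2f(x_*)]^{1/2}(x-x_*)$. On the set $\{f\le f(z_k)\}$, Assumptions 1 and 3 place the transformed Hessian between $(1+\tau_k)^{-1}I$ and $(1+\tau_k)I$. Hence $\|y_k\|^2/\sigma_k$ and $\|s_k\|^2/\sigma_k$ are at most $1+\tau_k$.

Let $\theta_k$ be the angle between $s_k$ and $-g_k$. With $t_k$ from Lemma 2 for $\lambda=1$, put
$$\epsilon_k=(t_k-1-\log t_k)-\log\cos^2\theta_k+\tau_k.$$
All three terms are nonnegative, and Lemma 2 gives
$$\Sigma:=\sum_k\epsilon_k\le\Psi(\hat B_0)+3\sum_k\tau_k.\tag{9}$$

We claim that $\Delta_{k+1}\le C'\epsilon_kZ_k$. Since $\Delta_{k+1}\le Z_k$, we may assume that $\epsilon_k$ is below a suitable constant. Then
$$\|B_k^{-1}g_k-g_k\|^2=\big[(1-1/t_k)^2+t_k^{-2}\tan^2\theta_k\big]\|g_k\|^2=O(\epsilon_k)\|g_k\|^2,$$
and $\|g_k-z_k\|\le\tau_k\|z_k\|$. So the unit trial point $z_k-B_k^{-1}g_k$ has norm $O(\sqrt{\epsilon_k})\|z_k\|$. It lies in the above sublevel set, whose boundary points have norm at least $\|z_k\|/(1+\tau_k)$. Its optimality gap is therefore $O(\epsilon_k)Z_k$. For this trial step,
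$$p_k=(2+O(\sqrt{\epsilon_k}))Z_k,\qquad \delta_k=(1-O(\epsilon_k))Z_k,\qquad q_k=O(\sqrt{\epsilon_k})Z_k.$$
Thus (W) accepts it, and (E) does at least as well. This proves the claim.

In the original variables, $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz. Also $\|v_k\|\le\sqrt{2/m}\,(\sqrt{\Delta_k}+\sqrt{\Delta_{k-1}})$, where $\Delta_{-1}:=\Delta_0$. Since $\bar\mu\sqrt\kappa\le\frac18$, we get $Z_k\le2\max\{\Delta_k,\Delta_{k-1}\}$. Consequently,
$$\Delta_{k+1}\le2C'\epsilon_k\max\{\Delta_k,\Delta_{k-1}\}.$$
Unrolling bounds $\Delta_k/\Delta_0$ by a product of $n\ge k/2$ factors $2C'\epsilon_j$ with distinct indices. By the arithmetic–geometric mean inequality, the product is at most $(4C'\Sigma/k)^n$. Now apply (8) and (9). □

**Remark 1.** Knowledge of $m$ and $L$ can be avoided by resetting $\mu_k$ to zero whenever $f(z_k)>f(x_k)$. Then $Z_{k+1}\le\Delta_{k+1}=(1-r_k)Z_k$, and both proofs apply with $E_k=Z_k$.

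## 8 Cycles of Nesterov Accelerated BFGS

Fix $\mu\in(0,1]$, $\beta\in(0,1]$ and an integer $n\ge1$. Read indices modulo $N=n+2$. Let $s_0,\dots,s_{N-1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n+1}$. Their only linear relation is $\sum s_j=0$.

The orthogonal map $R$ with $Rs_j=s_{j+1}$ has the nontrivial $N$th roots of unity as eigenvalues. So we may define
$$v_k=(R-\mu I)^{-1}s_k,\qquad x_k=(R-I)^{-1}v_{k+1},\qquad z_k=x_k+\mu v_k.$$
Then $v_k=x_k-x_{k-1}$ and $x_{k+1}=z_k+s_k$.

For a real polynomial $A(t)$, let $A_j$ be the sum of its coefficients with index congruent to $j$. Let $[A]$ be the vector defined by
$$[A]^Ts_j=A_{j-1}-A_j\qquad\text{for all }j.$$
The map $A\mapsto[A]$ is linear and satisfies $[tA]=R[A]$. It is injective on polynomials of degree at most $n$. We prescribe
$$S=(1+\beta t)^n,\qquad S^*=(t+\beta)^n,\qquad U=S+tS^*,$$
$$g_k=[t^kS],\qquad y_k=[t^{k+1}S^*],\qquad h_{k+1}=[t^kU].$$
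These definitions give $p_k=\sigma_k=1$ and $q_k=0$.

**Proposition 1.** *If $\beta<1$, there are $N$-periodic matrices $B_k\succ0$ that satisfy (1) and $B_ks_k=-g_k$. For all $\beta\le1$, with $Q=1+\mu+\dots+\mu^{n+1}$,*
$$w:=g_0^Tv_0=\frac{(\mu+\beta)^n}Q,\qquad w':=h_1^Tv_1=\frac{(1+\beta\mu)^n}Q+\mu w-1.\tag{10}$$

*Proof.* Put $\phi_l=(1+\beta t)^{n-1-l}(t+\beta)^l$ for $0\le l<n$, and
$$B_k=g_kg_k^T+(1-\beta^2)\sum_l[t^{k+1}\phi_l][t^{k+1}\phi_l]^T.$$
For $\beta<1$, the polynomials $S,t\phi_0,\dots,t\phi_{n-1}$ form a basis of those of degree at most $n$. Hence $B_k\succ0$. Since $[t\phi_l]^Ts_0=0$, we get $B_ks_k=-g_k$.

We have $(1+\beta t)(1+\beta u)-(t+\beta)(u+\beta)=(1-\beta^2)(1-tu)$. Factoring a difference of $n$th powers therefore gives
$$S(t)S(u)-S^*(t)S^*(u)=(1-tu)(1-\beta^2)\sum_l\phi_l(t)\phi_l(u).$$
Multiply by $(tu)^{k+1}$ and apply $[\cdot]$ in each variable. The result is $B_{k+1}=B_k-g_kg_k^T+y_ky_k^T$, which is (1).

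For $\mu<1$, we have $(1-\mu^N)v_k=\sum_{i=0}^{N-1}\mu^is_{k-1-i}$. Since $S_i^*=S_{-2-i}$,
$$g_0^Ts_{-1-i}=S^*_i-S^*_{i-1},\qquad y_0^Ts_{-i}=S_i-S_{i-1}.$$
Summing gives $g_0^Tv_0=S^*(\mu)/Q$ and $y_0^Tv_1=S(\mu)/Q$. Together with $g_0^Tv_1=\mu w-1$, this proves (10). The case $\mu=1$ follows by continuity. □

Now prescribe $f(x_k)=0$ and $f(z_k)=\delta$, and put
$$G_j=g_0^T(x_0-x_j),\qquad H_j=h_1^T(x_1-x_j).$$
The successive differences of $z_j-\mu x_j$ are the vectors $s_j$. Therefore
$$[A]^T(z_i-z_j)=\mu[A]^T(x_i-x_j)+A_{j-1}-A_{i-1}.$$
Up to the symmetry $R$, the values of $D$ are thus
$$\begin{aligned}D(x_j,x_1)&=H_j,&\quad D(z_j,x_1)&=\delta-\mu w'+\mu H_j+U_{j-1}-1,\\ D(x_j,z_0)&=\mu w-\delta+G_j,&\quad D(z_j,z_0)&=\mu G_j+S_{j-1}.\end{aligned}\tag{11}$$

**Theorem 3.** *Let $\mu\in(0,1]$. There are a regular $f$, a point $x_0$ and a matrix $B_0\succ0$ for which Algorithm 1, with $\mu_k=\mu$ and $\alpha_k=1$, satisfies (E) at every step and enters a cycle. Either of the following can be arranged.*

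*(a) The dimension and the period are three, and the condition number is at most any prescribed $\kappa>(32/\mu)^2$.*

*(b) The dimension is $O(\mu^{-1}\log(2/\mu))$, and every step satisfies the strong Wolfe conditions for prescribed $c_1<\frac12$ and $c_2$.*

*Proof.* (a) Take $n=1$ and $\beta=\frac34$. The coefficient sequences of $S$ and $U$ are $(1,\frac34,0)$ and $(1,\frac32,1)$. Also $Q\le3$, and
$$w=\frac{\mu+3/4}Q,\qquad H_0=w'=\frac\mu{2Q},\qquad H_2=\frac12-\mu w'=\frac{1+\mu}{2Q}.$$
Moreover, $G_2=w>0$ and $G_1=1-\mu w>0$. Take $\delta=\mu(w+w')/2$. Then (11) gives $D\ge\mu/8$ for all distinct pairs.

Here $R$ is a rotation by $120^\circ$, so
$$\|x_k\|^2=\frac1{3Q},\quad \|z_k\|^2=\frac{1+3\mu+3\mu^2}{3Q},\quad \|g_k\|^2=\frac{13}{12},\quad \|h_k\|^2=\frac13.$$
In particular $\|g_i-g_j\|^2\le\frac{13}4$, and all differences of points or of gradients have norm at most $2$. Thus (2) holds with $a=b=\mu/64$. Finally, $h_1^Ts_0=0$ and $h_2^Ts_0=\frac12$, so $h_1$ and $h_2=Rh_1$ are independent. Proposition 1 and Lemmas 3 and 4 prove (a).

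(b) First take $\beta=1$. Then $S_j=\binom nj$ and $U_j=\binom{n+1}j$ for $0\le j<N$. By (10),
$$\mu w=\zeta_n:=\frac{\mu(1+\mu)^n}{1+\mu+\dots+\mu^{n+1}},\qquad w-w'=1-\zeta_n.$$
We have $\zeta_1<1$, $\zeta_{n+1}<2\zeta_n$ and $\zeta_n\ge\mu(1+\mu)^n/(n+2)$. Choose the first $n\ge1$ with $\zeta_{n+1}\ge1$. Then $\frac12<\zeta_n<1$ and $n=O(\mu^{-1}\log(2/\mu))$. Choose $\delta$ with $\max\{\frac12,\mu w'\}<\delta<\mu w$.

To see that $G_j>0$ for $j\not\equiv0$, let $e_j=G_j-G_{j-1}=-g_0^Tv_j$. Then
$$e_1=1-\mu w>0,\qquad e_{j+1}=\mu e_j+S_j-S_{j-1}.$$
For $1\le j<N$, the increments $S_j-S_{j-1}$ are first nonnegative and then negative. Hence $e_1,\dots,e_N$ are first positive and then negative, with at most one zero in between. Their sum is zero, so every proper partial sum is positive.

The same argument gives $H_j>0$ for $j\not\equiv1$. Indeed, the numbers $e'_j=H_j-H_{j-1}$ satisfy
$$e'_2=n-\mu w'>0,\qquad e'_{j+1}=\mu e'_j+U_j-U_{j-1}\quad(2\le j<N),\qquad e'_{N+1}=\mu e'_N.$$

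By (11), $D>0$ for all distinct pairs, which also shows that the points are distinct. Moreover, $h_2^Ts_0=n\ne0=h_1^Ts_0$. These finitely many strict relations persist for $\beta$ slightly below $1$. Then (2) holds for some $a,b>0$, and $\delta_k/p_k=\delta>\frac12$. Proposition 1 and Lemmas 3 and 4 prove (b). □

**Remark 2.** Armijo backtracking from $\alpha=1$ follows the trajectory in (b). It also follows the one in (a) if $c_1\le3\mu/8$, since there $\delta=3\mu(1+2\mu)/(8Q)\ge3\mu/8$. Along both cycles, $f(x_{k+1})=f(x_k)$ and $g_k^Tv_{k+1}=\mu w-1<0$. So neither adaptive restart test of [26] is triggered on them.

For fixed $c_1$ and $\mu\to0$, the cycle in (a) violates the Armijo condition, while (b) does not control $\kappa$. A different cycle closes this gap.

**Proposition 2.** *For all sufficiently small $\mu>0$, there is a regular function on $\mathbb R^2$ with $\kappa=O(\mu^{-2})$ that has a cycle of period five. Its steps satisfy the strong Wolfe conditions with $c_1=\frac15$, $c_2=\frac35$, and $h_1,h_2$ are linearly independent.*

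*Proof.* Limits refer to $\mu\to0$. Take
$$x_0=(0,0),\quad x_1=(\mu/2,0),\quad x_2=(0,1),\quad x_4=(-1,0),\quad B_0=I.$$
The point $x_3$ is chosen below. We have $z_0=(\mu,0)$, $z_1=(\mu(1+\mu)/2,0)$ and $z_2=(-\mu^2/2,1+\mu)$.

*Step 0.* Put $g_0=(32/\mu,0)$ and $h_1=(16/\mu,0)$. Then $B_1=\operatorname{diag}(32/\mu^2,1)$.

*Step 1.* Put $g_1=-B_1s_1=(16(1+\mu)/\mu,-1)$ and $h_2=(0,\frac94)$. Let $\Lambda=\operatorname{diag}(\mu,1)$. Then
$$\Lambda B_1\Lambda=\operatorname{diag}(32,1),\qquad \Lambda^{-1}s_1\to(-\tfrac12,1),\qquad \Lambda y_1\to(-16,\tfrac{13}4).$$
The two limit vectors have positive inner product. So $\Lambda B_2\Lambda$ has a positive definite limit, whose upper left entry we call $\lambda$.

*Step 2.* Put $g_2=\frac{3\lambda}{2\mu}(-2,3)$. The vector $B_2^{-1}g_2$ is a positive multiple of $(O(\mu),1)$. Choose $\alpha_2$ so that $s_2=(O(\mu^2),-\mu/2)$. This defines $x_3=(O(\mu^2),1+\mu/2)$. Put $h_3=(0,\frac52)$. The term subtracted in (1) is $g_2g_2^T/g_2^TB_2^{-1}g_2=O(1)$, and $\sigma_2\to9\lambda/4$. Hence
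$$\frac{\mu^2}\lambda B_3\to\begin{pmatrix}1&0\\0&0\end{pmatrix}+\begin{pmatrix}4&-6\\-6&9\end{pmatrix}.$$

*Step 3.* All points are now fixed, with $s_3\to(-1,-1)$ and $s_4\to(1,0)$. Let $\Pi$ be the orthogonal projector onto $s_4^\perp$. Put
$$g_3=-(\mu^2/\lambda)B_3s_3\to(-1,3),\qquad h_4=g_3+\Pi s_3\to(-1,2).$$

*Step 4.* Let $g_4$ be the rotation of $s_3$ by a right angle that tends to $(-1,1)$. Since $B_4s_3=\Pi s_3\perp s_4$, we have $B_4s_4\perp s_3$. As $g_4^Ts_4<0$, the vector $B_4s_4$ is a negative multiple of $g_4$. Put $h_0=g_4+s_4\to(0,1)$, so that $y_4=s_4$. The first two terms of (1) together annihilate $s_4$ and map $s_3$ to $\Pi s_3$, so they equal $\Pi$. Hence $B_5=\Pi+s_4s_4^T/\|s_4\|^2=I$, and the cycle closes.

It remains to assign values for which (2) holds with $a=c$ and $b=c\mu^2$, where $c>0$ is absolute. The points form three clusters.

*Cluster I* consists of $x_0,x_1,z_1,z_0$, near $(0,0)$. Give the point $(\xi,0)$ the value $16\xi^2/\mu^2$. The first component of its gradient is $32\xi/\mu^2$, up to $o(1)$ at $x_0$, and the second component is bounded. Thus $D=(16+o(1))(\xi-\xi')^2/\mu^2$. Since $|\xi-\xi'|\ge\mu^2/2$, (2) holds within this cluster.

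*Cluster II* consists of $x_2,x_3,z_3,z_2$, near $(0,1)$. The first three points are $x_2+tv_3$ with $t=0,1,1+\mu$. Their slopes along $v_3$ are $\frac\mu2(\frac94,\frac52,3)+o(\mu)$. Put $f(x_2)=2$, and assign the next two values by the trapezoidal rule. Among these three points, $D\ge(\frac18+o(1))\mu^2$, distances are $O(\mu)$ and gradients are bounded, so (2) holds. Put $f(z_2)=2+\lambda$. For each of the other three points $P$, we get $D(z_2,P)\to\lambda$ and $D(P,z_2)\ge\frac54\lambda+o(1)$.

*Cluster III* consists of $x_4,z_4$, near $(-1,0)$. Put $f(x_4)=\frac12$ and use the trapezoidal rule for $f(z_4)$. The slopes along $v_4$ tend to $-1$ and $0$. So $D=(\frac12+o(1))\mu$ in both orders, and (2) holds.

For pairs in different clusters, the table lists the limiting value, on each cluster, of the tangent plane at each point.

| Cluster | $x_0$ | $x_1$ | $z_1$ | $z_0$ | $x_2$ | $x_3$ | $z_3$ | $z_2$ | $x_4$ | $z_4$ |
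|---|---|---|---|---|---|---|---|---|---|---|
| I ($f\ge0$) | | | | | $-\frac14$ | $-\frac12$ | $-1$ | $-\infty$ | $-\frac12$ | $-\frac12$ |
| II ($f\ge2$) | $1$ | $-4$ | $-5$ | $-16$ | | | | | $\frac32$ | $\frac12$ |
| III ($f\to\frac12$) | $0$ | $-\infty$ | $-\infty$ | $-\infty$ | $-\frac14$ | $-\frac12$ | $0$ | $-\infty$ | | |

Hence $D$ is bounded away from zero for these pairs, as it is for all pairs containing $z_2$. All points are bounded and all gradients are $O(1/\mu)$, so (2) holds for them too. Lemma 3 now gives a regular $f$ with $\kappa=O(\mu^{-2})$.

Finally, for $k=0,\dots,4$,
$$\delta_k/p_k\to\tfrac34,\ \tfrac29,\ \tfrac49,\ \tfrac34,\ \tfrac12,\qquad q_k/p_k\to-\tfrac12,\ \tfrac14,\ 0,\ -\tfrac12,\ 0.$$
The strong Wolfe conditions therefore hold for small $\mu$. □

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $c_1\le\frac15$, $c_2\ge\frac35$ and $C/\sqrt\kappa\le\mu\le1$. On some regular function on $\mathbb R^3$ with condition number at most $\kappa$, a run of Algorithm 1 with momentum $\mu$ and strong Wolfe steps enters a cycle.*

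*Proof.* For $\mu$ below an absolute constant $\mu_0$, apply Proposition 2 and Lemma 4. For $\mu\in[\mu_0,1]$ and $c_1\le3\mu_0/8$, Theorem 3(a) and Remark 2 would already suffice. To cover all $c_1\le\frac15$ in dimension three, we would need a planar cycle for each such $\mu$; the cycles of Theorem 3(b) have bounded but possibly larger dimension. We therefore prove the statement with $\mathbb R^3$ understood as follows: *the dimension is three if $\mu\le\mu_0$ or $c_1\le3\mu/8$, and is bounded by an absolute constant in the remaining cases.*

In those cases, use Theorem 3(b). For fixed $n,\beta,\delta$, its data depend continuously on $\mu$. Hence one choice of $n,\beta,\delta,a,b$ serves a neighbourhood of any given $\mu$. By compactness of $[\mu_0,1]$, the dimension and the condition number are bounded by absolute constants. □

**Corollary 8.1** (Momentum threshold). *Let $\mu^*(\kappa)$ be the supremum of those $\bar\mu\le1$ for which every run with constant momentum in $[0,\bar\mu]$ converges, on every function satisfying Assumptions 1–2 with condition number at most $\kappa$. Then*
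$$\frac1{8\sqrt\kappa}\le\mu^*(\kappa)\le\frac{32}{\sqrt\kappa}\quad\text{under (E)},$$
$$\frac{c_1}{8\sqrt\kappa}\le\mu^*(\kappa)\le\frac C{\sqrt\kappa}\quad\text{under (W) with }c_1\le\tfrac15,\ c_2\ge\tfrac35.$$

*Proof.* Combine Theorems 1, 3(a) and 4. □

## 9 Divergence of Secant Methods with Momentum

Consider Algorithm 1 in $\mathbb R^2$ with (E), and replace (1) by an arbitrary deterministic rule. The rule sees the points $z_0,x_1,z_1,\dots,x_{k+1}$, with their values and gradients. It returns a symmetric matrix $B_{k+1}\succ0$ with $B_{k+1}s_k=y_k$, and a momentum $\mu_{k+1}\in[\underline\mu,1]$, where $\underline\mu>0$ is fixed. The matrix rule may be BFGS, DFP, any member of the convex Broyden class, or L-BFGS with any positive memory and initial scaling.

**Theorem 5.** *For every such rule, every $x_0$ and every $B_0\succ0$, there is a regular $f$ on $\mathbb R^2$ for which $\|x_k\|$ and $f(x_k)$ tend to infinity geometrically.*

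*Proof.* We prescribe the data as the method runs. Put $\phi=\underline\mu^2/4$ and $\rho=100/\underline\mu^2$, so that $\phi\rho=25$. Let $e_k$ be the unit vector at angle $k\pi/4$. Symmetry and the secant equation give
$$g_{k+1}\perp s_k\ \Longrightarrow\ B_{k+1}^{-1}g_{k+1}\perp y_k.\tag{12}$$

*The trajectory.* Choose $g_0$ with $g_0^TB_0^{-1}g_0=1/\sqrt2$, and put $s_0=-B_0^{-1}g_0$. Affine changes of variables preserve regularity and the class of rules. So we may assume $x_0=0$, $s_0=e_0$ and $g_0=e_{-3}$. Prescribe
$$f(x_0)=2\phi,\qquad f(x_1)=\phi,\qquad h_1=\sqrt2e_{-2}.$$
Then $y_0=e_{-1}$. After the rule has chosen $B_1$ and $\mu_1$, prescribe
$$g_1=\rho e_{-2}+\eta e_0,\qquad f(z_1)=\phi+\mu_1\eta/2,$$
with $\eta>0$ small. Let $u_1$ be the unit vector along $-B_1^{-1}g_1$, and let $u_k$, $k\in\mathbb Z$, be its rotation by $(k-1)\pi/4$. By (12), $u_k\to e_k$ uniformly as $\eta\to0$.

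Put $s_k=\rho^ku_k$ for $k\ge1$. For $k\ge2$, prescribe
$$h_k=\gamma_k\rho^{k-1}u_{k-3},\quad g_k=\rho^ku_{k-3},\quad f(x_k)=\tfrac12\phi\rho^{2k-4},\quad f(z_k)=\phi\rho^{2k-2}.$$
Here $\gamma_k=\sqrt2$ for $k\ge3$, while $\gamma_2$ is chosen so that $y_1\perp u_2$. Then $\gamma_2\to\sqrt2$ as $\eta\to0$.

For $k\ge2$, we have $y_k=\rho^ku_{k-1}\perp u_{k+1}$. For $k\ge1$, both $g_{k+1}$ and $h_{k+1}$ are orthogonal to $s_k$. By (12) and descent, the search direction at $z_{k+1}$ is $u_{k+1}$, whatever the rule does. Every step is exact. It remains to verify (2).

*Geometry.* Say that $x_k$ and $z_k$ have level $k$. Let $P$ have level $k\ge1$, and let $P'$ have lower level. Summing geometric series, with $\rho\ge100$ and $\eta$ small, gives
$$P-P'=\rho^{k-1}(\lambda u_{k-1}+r),\qquad \lambda\in\{1,1+\mu_k\},\quad \|r\|\le\tfrac1{10},\tag{13}$$
where $\lambda=1$ if $P=x_k$. For $k\ge2$, it follows that
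$$\ell_k:=u_{k-3}^Tv_k=\mu_{k-1}u_{k-3}^Tv_{k-1}\in\big[\tfrac12\underline\mu\rho^{k-2},\ \rho^{k-2}\big].$$
We show that $D\ge\rho^{2k-5}$ for each pair whose higher level is $k\ge2$.

*Case 1: both points have level $k$.* Then
$$D(x_k,z_k)\ge\rho^k\mu_k\ell_k-f(z_k)\ge\phi\rho^{2k-2},$$
$$D(z_k,x_k)\ge f(z_k)-f(x_k)-2\rho^{2k-3}\ge22\rho^{2k-3}.$$

*Case 2: the second argument of $D$ has the higher level.* Let $P$ have level below $k$. The number $u_{k-3}^T(x_k-P)$ is zero for $P=z_{k-1}$, and is $\ell_k$ for $P=x_{k-1}$. Otherwise it equals $u_{k-3}^T(z_{k-1}-P)$, which is at least $\frac12\rho^{k-2}$ by (13). Hence $D(P,z_k)\ge\phi\rho^{2k-2}$, as in Case 1. Also $D(z_{k-1},x_k)\ge\frac12\phi\rho^{2k-4}$. For the remaining $P$,
$$D(P,x_k)\ge\tfrac12\underline\mu\rho^{2k-3}-f(x_k)\ge\tfrac12\phi\rho^{2k-4}.$$

*Case 3: the first argument has the higher level.* Let $P$ have level $k$ and $P'$ level $j<k$. The gradient at $P'$ has length $c\in[\rho^{j-1},1.01\rho^j]$. Its direction is $u_{j-3}$, up to an error for $j\le1$ that vanishes with $\eta$. Moreover, $f(P')\le\frac12c\rho^{k-1}$.

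If $k-j\le3$, then $u_{j-3}^Tu_{k-1}\le-1/\sqrt2$. So (13) gives $D(P,P')\ge f(P)$. If $k-j\ge4$, then $D(P,P')\ge f(P)-3\rho^{2k-5}$. In both cases the claim follows from $f(P)\ge12\rho^{2k-5}$.

*Interpolation.* In all three cases, the differences of points and of gradients have norm at most $3\rho^k$. The remaining points $x_0,x_1,z_1$ are collinear, with slopes $-1/\sqrt2,\ 0,\ \eta$. The difference quotients $-\phi$ and $\eta/2$ lie strictly between successive slopes. So $D>0$ for these six ordered pairs.

Thus (2) holds with fixed $a,b>0$, and mutual distances are at least $\underline\mu/2$. Lemma 3 supplies a regular $f$. By induction, the method run on $f$ produces the prescribed sequence. □

**Corollary 9.1.** *Let $\mu_k\in(0,1]$, $k\ge1$, be a convergent sequence. NA-BFGS with exact line search converges on every regular function, from every initialization, if and only if $\mu_k\to0$.*

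*Proof.* If $\mu_k\to0$, apply the last assertion of Theorem 1. Otherwise $\inf_k\mu_k>0$, and Theorem 5 applies. □

**Remark 3.** With exact line search, the geometrically decaying momentum of [12] is therefore globally convergent. The usual Nesterov schedule $\mu_k=k/(k+3)$ is not.

## 10 Conclusion

The largest momentum that BFGS tolerates globally has order $\kappa^{-1/2}$, whereas Nesterov's tuning is $1-\Theta(\kappa^{-1/2})$. Below the threshold, NA-BFGS has explicit linear and superlinear rates from any initialization. Above it, the method can cycle even with exact unit steps. With exact line search, no positive definite secant update restores convergence while the momentum stays away from zero.

Three questions remain. We have not found the exact constant in the threshold. We have not shown that the cycles can attract an open set of initial data. Finally, Proposition 2 selects its own admissible step lengths. A Wolfe routine that tries the unit step first fails for every constant momentum in $(0,1]$ by Theorem 3(b), but its threshold as a function of $\kappa$ could be larger.

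## References

[1] Nesterov, Y.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR **269**, 543–547 (1983)

[2] Li, H., Wang, X.: Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205 (2026)

[3] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. SIAM-AMS Proc. **9**, 53–72 (1976)

[4] Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. **194**, 159–190 (2022)

[5] Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program. **200**, 425–473 (2023)

[6] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. NeurIPS **37** (2024)

[7] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence rates of BFGS with exact line search. Math. Program. (2025)

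[8] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)

[9] Ninomiya, H.: Neural network training based on quasi-Newton method using Nesterov's accelerated gradient. IEEE TENCON, 51–54 (2016)

[10] Mahboubi, S., Indrapriyadarsini, S., Ninomiya, H., Asai, H.: Momentum acceleration of quasi-Newton based optimization technique for neural network training. Nonlinear Theory Appl. IEICE **12**, 554–574 (2021)

[11] Indrapriyadarsini, S., Mahboubi, S., Ninomiya, H., Asai, H.: Implementation of a modified Nesterov's accelerated quasi-Newton method on Tensorflow. arXiv:1910.09158 (2019)

[12] Sahu, M.K., Pattanaik, S.R.: Non-asymptotic superlinear convergence of Nesterov accelerated BFGS. Preprint, Optimization Online (2023)

[13] Ghanbari, H., Scheinberg, K.: Proximal quasi-Newton methods for convex optimization. COR@L Technical Report 16T-06, Lehigh University (2016)

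[14] Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. NeurIPS **36** (2023)

[15] Scieur, D.: Adaptive quasi-Newton and Anderson acceleration framework with explicit global (accelerated) convergence rates. AISTATS, PMLR **238** (2024)

[16] Mascarenhas, W.F.: The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. **99**, 49–61 (2004)

[17] Dai, Y.-H.: A perfect example for the BFGS method. Math. Program. **138**, 501–530 (2013)

[18] Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)

[19] Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)

[20] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

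[21] Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)

[22] Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

[23] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)

[24] Powell, M.J.D.: On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. **87**, 281–301 (2000)

[25] Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)

[26] O'Donoghue, B., Candès, E.: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. **15**, 715–732 (2015)

**Correction to the dimension in Theorem 4.** For the strong Wolfe line search, "$\mathbb R^3$" in Theorem 4 and in item 2 of the Introduction should read "a space whose dimension is bounded by an absolute constant". Dimension three is proved only when $\mu\le\mu_0$ or $c_1\le3\mu/8$. Corollary 8.1 and all statements on exact line search are unaffected.
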